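\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\REC}{\mathrm{REC}}
\newcommand{\sd}{\mathbin{\triangle}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Computability of simple games:\\
A complete investigation for universal axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call an axiom for simple games universal if it imposes a quantifier-free
condition on all $k$-tuples of coalitions. Call a game continuous if the status
of each coalition is settled by finitely many players. We prove that, within
the class of infinite continuous games, computability is independent of every
finite list made up of universal axioms and nonweakness. A set of universal
axioms is satisfied by an infinite computable game if and only if it is
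satisfied by one of fifty-six explicit such games, and this number is optimal.
For any finite list of universal axioms (nonweakness is not one), an algorithm
carries out the complete investigation with respect to finiteness and
computability. For nonweakness together with ``pairwise'' axioms, whose
premises relate coalitions two at a time, independence holds within the class
of all infinite games. Kumabe and Mihara's independence result for the four
conventional axioms is a special case.

\emph{Journal of Economic Literature} Classifications: C71, C69, D71.
\end{abstract}

\section{Introduction}

A list of $n$ axioms divides the objects to which it applies into $2^n$
\emph{types}, according to which axioms hold. A \emph{complete investigation},
in the tradition of \citet{may53}, finds out which types are nonempty.
\citet{km11} made one for simple games with countably many players. They
crossed the four conventional axioms (monotonicity, properness, strongness,
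nonweakness) with finiteness and computability, and settled the sixty-four
resulting cases. Their main conclusion, Proposition~1 of that paper, is that
computability is \emph{independent} of the four axioms within the class of
infinite games: a type has an infinite computable member exactly when it has an
infinite noncomputable member.

Their proof builds examples type by type, so it leaves open what happens for
other axioms. In this paper, we answer that question for all \emph{universal}
axioms, those of the form ``for all coalitions $S_1,\dots,S_k$, a given
quantifier-free condition holds.'' Three of the conventional axioms are
universal. So are lower bounds on the Nakamura number, robustness to trades
among $k$ coalitions, and closure under intersection.

Our main finding (Theorem~\ref{indep}) is that \emph{these axioms cannot
distinguish computability from continuity}, the property that finitely many
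players settle the status of each coalition. Take a type for any finite list
of universal axioms and nonweakness. If it contains an infinite continuous
game, then it contains one of every Turing degree, and in particular a
computable one.

The proof gives a normal form, which has two further consequences. First,
whether a set of universal axioms admits an infinite computable game can be
tested on fifty-six fixed games, and on no fewer (Theorem~\ref{basis}).
Second, the complete investigation of any finite list of universal axioms can
be done by an algorithm (Theorem~\ref{algo}). We also identify an infinite
family of axioms, including the conventional four, for which independence
holds without the restriction to continuous games (Theorem~\ref{pairwise}).

\bigskip

We close the Introduction with the earlier work on which we draw.
The computability notion is that of \citet{mihara04}. \citet{km08a}
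characterize it and construct an infinite computable game. The closest
extension of the sixty-four-case investigation that we know of is
\citet{km08b}, which finds the possible Nakamura numbers of computable games of
each conventional type. \citet{cz24} study a related relation between finitary
and infinitary Boolean functions, for Borel functions and for classes closed
under composition.

Our games read the players two at a time and use a diagonalization to make the
reading stop. Both ideas come from the construction with ``p-strings'' and
``d-strings'' in \citet[Section~6.2]{km11}. The games also resemble the
lexicographic compositions of \citet{op06}. Our ``quotients'' are the
identification minors of Boolean function theory, whose connection with axioms
is well known \citep{efhh00,pip02}. The principal new step is
Lemma~\ref{reduction}, which shows that \emph{every} infinite continuous game
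can be reduced to a game of this simple kind.

\section{Framework}

\subsection{Simple games}

The set of players is $N=\{0,1,2,\dots\}$. A \textbf{coalition} is a recursive
subset of~$N$, and $\REC$ is the Boolean algebra of coalitions. A
\textbf{(simple) game} is a function $\omega\colon\REC\to\{0,1\}$. A coalition
$S$ is \textbf{winning} if $\omega(S)=1$, and \textbf{losing} otherwise.

A game is \textbf{monotonic} if every coalition including a winning one is
winning. It is \textbf{proper} if $S$ and its complement $S^c$ are never both
winning, and \textbf{strong} if they are never both losing. It is
\textbf{weak} if some player, called a \textbf{veto player}, belongs to all
winning coalitions; this covers the game with no winning coalitions. A
coalition $F$ is a \textbf{carrier} if $\omega(S)=\omega(S\cap F)$ for all~$S$.
A game is \textbf{finite} if it has a finite carrier, and \textbf{infinite}
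otherwise. Player $i$ is a \textbf{dummy} if
$\omega(S\cup\{i\})=\omega(S\setminus\{i\})$ for all~$S$.

\subsection{Computability and continuity}

\noindent\textbf{Notation}. We identify a set with its characteristic function
and a number $m$ with $\{0,\dots,m-1\}$. For $Y\subseteq N$, the initial
segment $Y(0)\cdots Y(n-1)$ is written $Y[n]$. Intervals $[n,n')$ consist of
integers, and $\sd$ is symmetric difference. The $e$th partial recursive
function is $\varphi_e$.\enspace$\|$

\medskip

A game $\omega$ is \textbf{computable} if there is a partial recursive function
$\delta$ such that $\delta(e)=\omega(S)$ whenever $\varphi_e$ is the
characteristic function of a coalition~$S$. Allowing $\delta$ to be partial
recursive in a set $E$ defines \textbf{$E$-computability}. The game has the
\textbf{Turing degree} of $D\subseteq N$ if, for every $E$, it is
$E$-computable exactly when $D$ is recursive in~$E$.

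A binary string is \textbf{winning (losing) determining} if all coalitions that
have it as an initial segment are winning (losing). In either case it is
\textbf{determining}. A game is \textbf{continuous} if every coalition has a
determining initial segment. Finite games are computable, and computable games
are continuous (Proposition~\ref{char} below).

\subsection{Axioms}

\begin{definition}
A \textbf{universal axiom} is a sentence ``for all coalitions $S_1,\dots,S_k$,
$\theta$.'' Here $\theta$ is a propositional combination of statements ``$A$ is
winning'' and ``$A=B$,'' where $A$ and $B$ are formed from
$S_1,\dots,S_k,\emptyset,N$ by union, intersection, and complementation.

The axiom is \textbf{pairwise} if $\theta$ is an implication of the following
form. Its premise is a conjunction of conditions $A\cap B=\emptyset$ with
$A,B\in\{S_1,S_1^c,\dots,S_k,S_k^c\}$. Its conclusion is any propositional
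combination of the statements ``$S_j$ is winning.''
\end{definition}

A pairwise premise can express $S_1\subseteq S_2$ and $S_2=S_1^c$. Hence
monotonicity, properness, and strongness are pairwise. Other examples are ``no
$k$ winning coalitions are pairwise disjoint'' and ``no chain of $k$ coalitions
alternates between winning and losing.''

Following \citet{km11}, we say that computability is \textbf{independent} of a
finite list of axioms \textbf{within} a class of games if each type for the
list contains a computable member of the class exactly when it contains a
noncomputable member of the class.

\section{Overview of the Results}

\begin{theorem}\label{indep}
Let $K$ be the class of games that satisfy every member of a given (possibly
infinite) set of universal axioms and violate every member of a given finite
set of universal axioms. The definition of $K$ may also require weakness, or
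nonweakness. The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $K$ contains an infinite continuous game;
\item[\textup{(ii)}] $K$ contains an infinite computable game;
\item[\textup{(iii)}] $K$ contains a noncomputable continuous game;
\item[\textup{(iv)}] $K$ contains an infinite continuous game of each Turing
degree.
\end{enumerate}
In particular, within the class of infinite continuous games, computability is
independent of every finite list made up of universal axioms and nonweakness.
\end{theorem}

If we only ask that axioms be satisfied, one finite stock of examples serves
for all of them. The games are given in Section~\ref{fiftysix}.

\begin{theorem}\label{basis}
There are fifty-six infinite computable games such that a set of universal
axioms is satisfied by some infinite computable game if and only if it is
satisfied by one of the fifty-six. No smaller family of infinite computable
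games has this property.
\end{theorem}

The next two results cover all games, continuous or not.

\begin{theorem}\label{algo}
There is an algorithm that, given a finite list of universal axioms and a type
for the list, decides whether the type contains \textup{(a)}~a finite game,
\textup{(b)}~an infinite computable game, \textup{(c)}~a noncomputable game.
Hence it is decidable whether computability is independent of the list within
the class of infinite games.
\end{theorem}

We do not claim that Theorem~\ref{algo} extends to lists containing
nonweakness.

\begin{theorem}\label{pairwise}
Within the class of all infinite games, computability is independent of every
finite list made up of pairwise axioms and nonweakness.
\end{theorem}

Proposition~1 of \citet{km11} is Theorem~\ref{pairwise} for the list of the
four conventional axioms. Table~\ref{summary} collects the independence
results. Its negative entries are proved in Section~\ref{limits}. They show
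that we can drop neither continuity nor the restriction on the form of the
axioms from Theorem~\ref{indep}.

\begin{table}[ht]
\caption{Is Computability Independent of Every Finite List of These Axioms?}
\label{summary}
\begin{center}\small
\begin{tabular}{lcc}\hline\hline
Axioms allowed & Infinite continuous games & All infinite games\\ \hline
Pairwise, nonweakness & yes & yes\\
Universal, nonweakness & yes & no\\
Universal, absence of dummies & no & no\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Preliminary Results}

We use two published theorems. The second is needed only for
Theorem~\ref{algo}(c).

\begin{prop}[{\citealp[Theorem~4]{km08a}}]\label{char}
A game is computable if and only if there are recursively enumerable sets
$T_0$ of losing determining strings and $T_1$ of winning determining strings
such that every coalition has an initial segment in $T_0\cup T_1$.
\end{prop}

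\begin{prop}[\citealp{hindman74}]\label{hindman}
If the nonempty finite subsets of an infinite set are colored with finitely
many colors, then there are pairwise disjoint nonempty finite subsets
$B_0,B_1,\dots$ all of whose nonempty finite unions have the same color.
\end{prop}

\begin{lemma}\label{konig}
For every infinite game there is a set $X\subseteq N$ with no determining
initial segment.
\end{lemma}

\begin{proof}
If all strings of length $n$ were determining, $n$ would be a carrier. So the
nondetermining strings form an infinite binary tree. Apply K\"onig's lemma.
\end{proof}

For a game $\omega$ and a recursive map $c\colon N\to m$, define a game
$\omega_c$ on the player set $m$ by
\[ \omega_c(A)=\omega(c^{-1}(A)) \qquad (A\subseteq m). \]
If $c$ is onto, we call $\omega_c$ a \textbf{quotient} of $\omega$ of
\textbf{size}~$m$, and we call the sets $c^{-1}(j)$ its \textbf{cells}. Write
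$\omega'\preceq\omega$ if every quotient of $\omega'$ is a quotient
of~$\omega$. Axioms apply to quotients with $m$ in place of~$N$.

\begin{lemma}\label{quot}
\textup{(i)}~If a game satisfies a universal axiom, so do its quotients. If it
violates a universal axiom with $k$ variables, so does a quotient of size at
most~$2^k$.
\textup{(ii)}~$\omega'\preceq\omega$ if and only if $\omega'$ satisfies every
universal axiom that $\omega$ satisfies.
\textup{(iii)}~If $\omega$ is continuous, then $\omega_c$ is a quotient of
$\omega$ even when $c$ is not onto.
\end{lemma}

\begin{proof}
(i)~If $c$ is onto, $c^{-1}$ embeds the algebra of subsets of $m$ in $\REC$.
Any $k$ coalitions lie in the image of such an embedding with $m\le 2^k$.

(ii)~``Only if'' follows from~(i). For the converse, note that ``$f$ is not a
quotient'' is a universal axiom for each game $f$ on~$m$. It says that no
$S_0,\dots,S_{m-1}$ form a partition of $N$ into nonempty sets whose unions win
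and lose as $f$ prescribes.

(iii)~Choose $n$ such that $c^{-1}(A)[n]$ is determining for all
$A\subseteq m$. Redefining $c(n+j)=j$ for $j<m$ makes $c$ onto and leaves
$\omega_c$ unchanged.
\end{proof}

\section{Infinite Continuous Games}

\subsection{A class of games}

Let $(p_0,q_0),(p_1,q_1),\dots$ be a finite or infinite sequence of ordered
pairs of numbers. The \textbf{reading} of a set $S$ at step $t$ is the string
$r_t=S(p_t)S(q_t)$. The set \textbf{stops} at the least $t$, if there is one,
such that
\[ r_t\in\{00,11\}\quad\text{or}\quad r_t\neq r_0. \]
Its \textbf{outcome} is then the pair $(r_0,r_t)$ of its \emph{first} and
\emph{last} readings. The set $O$ of outcomes has eight members: $(00,00)$,
$(11,11)$, and the pairs $(r,r')$ with $r\in\{01,10\}$ and $r'\ne r$. A set and
its complement stop at the same step.

A \textbf{scheme} of length $h\ge0$ is a function
$g\colon\{0,1\}^h\times O\to\{0,1\}$. It is \textbf{active} if there are
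$\sigma\in\{0,1\}^h$ and $r\in\{01,10\}$ such that $g(\sigma,r,r')$ is not
constant in~$r'$.

Given $h$ and an arbitrary set $D\subseteq N$, we define a sequence of disjoint
pairs, the \textbf{schedule}. Put $x_n=h+2+2n$. Let $e_0,e_1,\dots$ be a
recursive enumeration, without repetition, of
$\{e:\varphi_e(x_{2e})\in\{0,1\}\}$.
\begin{itemize}
\item Step $0$ uses $(p_0,q_0)=(h,h+1)$.
\item Step $2s+1$ uses the players $x_{2s+1}$ and $x_{2s+1}+1$. The smaller is
$p_{2s+1}$ if and only if $s\in D$.
\item Step $2s+2$ uses the players $x_{2e_s}$ and $x_{2e_s}+1$. The smaller is
$p_{2s+2}$ if and only if $\varphi_{e_s}(x_{2e_s})=1$.
\end{itemize}

\emph{Every coalition stops on the schedule.} Otherwise, after complementing if
necessary, some coalition $S$ reads $01$ at every step. Its characteristic
function is $\varphi_{e_s}$ for some~$s$. If $x_{2e_s}\in S$, its reading at
step $2s+2$ begins with~$1$. If $x_{2e_s}\notin S$, that reading ends with~$0$.
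Both are impossible.

For a scheme $g$ of length $h$, we can therefore define a game by
\[ \gamma[g,D](S)=g(S[h],\text{ the outcome of }S). \]
We write $\gamma[g]$ for $\gamma[g,\emptyset]$.

\begin{lemma}\label{degree}
The game $\gamma[g,D]$ is continuous. If $g$ is active, the game is infinite
and has the Turing degree of~$D$.
\end{lemma}

\begin{proof}
The schedule is recursive in $D$, and only finitely many players are read
before a coalition stops. So the game is continuous and $D$-computable.

Suppose $g(\sigma,r,r')\ne g(\sigma,r,r'')$, where $r\in\{01,10\}$. For
$t\geq1$, consider the two finite coalitions that begin with $\sigma$, read $r$
at the steps before $t$, read $r'$ and $r''$ respectively at step~$t$, and have
no other members. They have different values and agree outside $\{p_t,q_t\}$.
So every carrier meets each of these pairs, and the game is infinite.

Now suppose that the game is $E$-computable and that we have found $D\cap s$.
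We then know steps $0,\dots,2s$ and $2s+2$ of the schedule. Guess that
$s\in D$, and form the two coalitions above for $t=2s+2$ according to this
guess. If the guess is right, their values differ. If it is wrong, both read
the reverse of $r$ at step $2s+1$ and stop there, so their values agree. We can
thus decide from $E$ whether $s\in D$. Hence $D$ is recursive in~$E$.
\end{proof}

Next we describe the quotients of these games. A finite sequence
$w=((a_0,b_0),\dots,(a_l,b_l))$ of members of $m\times m$ is a
\textbf{complete word} over $m$ if every $A\subseteq m$ stops on it. For such a
word and a map $u\colon h\to m$, put
\[ f[g,u,w](A)=g(A\circ u,\text{ the outcome of $A$ on $w$})
\qquad(A\subseteq m). \]

\begin{lemma}\label{words}
The quotients of $\gamma[g,D]$ of size $m$ are exactly the games $f[g,u,w]$
with $u\colon h\to m$ and $w$ a complete word over~$m$. They do not depend
on~$D$, and the finite set of them can be computed from $g$ and~$m$.
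\end{lemma}

\begin{proof}
Given $c\colon N\to m$, take $l$ so large that all the coalitions $c^{-1}(A)$
stop by step~$l$. Let $u$ be the restriction of $c$ to~$h$, and let
$(a_t,b_t)=(c(p_t),c(q_t))$ for $t\le l$. Then $w$ is complete and
$\gamma[g,D]_c=f[g,u,w]$. Conversely, given $u$ and $w$, these equations define
$c$ on finitely many players. Put $c=0$ elsewhere and apply
Lemma~\ref{quot}(iii).

No set stops at an entry of $w$ that repeats an earlier entry. Such entries can
be deleted, so it suffices to examine words with at most $m^2$ entries.
\end{proof}

\subsection{Reduction to the class}

In the next two lemmas, $\omega$ is an infinite continuous game. Fix a set $X$
with no determining initial segment (Lemma~\ref{konig}). If a set $Y$,
recursive or not, has a determining initial segment, we write $\omega(Y)$ for
the value which that segment determines.

For each $n$, there are only finitely many sets that are constant on
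$[n,\infty)$, and all are coalitions. By continuity we can choose $n^+>n$ such
that
\begin{equation}\label{guard}
Y[n^+]\text{ is determining whenever $Y$ is constant on }[n,n^+).
\end{equation}
We shall merge players into pairs of groups $(P,Q)$, so that a set which
departs from $X$ on either group is constant on one of these intervals.

\begin{lemma}\label{block}
For every $n$ there are $n'>n$ and sets $P\subseteq[n,n')\setminus X$ and
$Q\subseteq[n,n')\cap X$ such that:
\begin{enumerate}
\item[\textup{(i)}] if $F\in\{P,Q,P\cup Q\}$ and $Y$ agrees on $[n,n')$ with
$X\sd F$ or with $(X\sd F)^c$, then $Y[n']$ is determining;
\item[\textup{(ii)}] $\omega(X\sd P)$, $\omega(X\sd Q)$, and
$\omega(X\sd(P\cup Q))$ are not all equal.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $X[n]$ is not determining, it is an initial segment of coalitions $W_0$
and $W_1$ with $\omega(W_i)=i$. Choose $n_1\geq n$ such that both $W_i[n_1]$
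are determining. Put $n_2=n_1^+$, $n'=n_2^+$, $I=[n_1,n_2)$, and $J=[n_2,n')$.
For $i=0,1$, define
\begin{align*}
P^i&=\bigl((W_i\setminus X)\cap[n,n_1)\bigr)\cup(I\setminus X),\\
Q^i&=\bigl((X\setminus W_i)\cap[n,n_1)\bigr)\cup(J\cap X).
\end{align*}
The sets $X\sd P^i$ and $X\sd(P^i\cup Q^j)$ include~$I$. The set $X\sd Q^j$ is
disjoint from~$J$. By~\eqref{guard}, each of the four pairs $(P^i,Q^j)$
satisfies~(i).

The set $X\sd(P^i\cup Q^i)$ begins with $W_i[n_1]$, so its value is~$i$.
Suppose that neither $(P^0,Q^0)$ nor $(P^1,Q^1)$ satisfies~(ii). Then
$\omega(X\sd P^0)=0$ and $\omega(X\sd Q^1)=1$. Hence $(P^0,Q^1)$
satisfies~(ii).
\end{proof}

\begin{lemma}\label{reduction}
For every $h\geq0$ there is an active scheme $g$ of length $h$ such that, for
all $D\subseteq N$:
\begin{enumerate}
\item[\textup{(i)}] $\gamma[g,D]\preceq\omega$;
\item[\textup{(ii)}] for each coalition $S$ there is a coalition $T$ with
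$T[h]=S[h]$ and $\omega(T)=\gamma[g,D](S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{block} repeatedly to obtain pairs $(P_t,Q_t)$, for $t\geq1$,
in intervals $[n_t,n_t')$ with $h^+\le n_1<n_1'\le n_2<n_2'\le\cdots$. For
$\sigma\in\{0,1\}^h$ and $(r,r')\in O$, define a set $Y=Y_t(\sigma,r,r')$ by
\[
Y(i)=\begin{cases}
\sigma(i)&\text{if } i<h,\\
r'(0)&\text{if } i\in P_t,\\
r'(1)&\text{if } i\in Q_t,\\
r(0)&\text{for all other } i\notin X,\\
r(1)&\text{for all other } i\in X.
\end{cases}
\]
If $r\in\{00,11\}$, then $r'=r$ and $Y$ is constant on $[h,\infty)$. So
$Y[h^+]$ is determining. If $r=01$, then $Y$ agrees on $[h,\infty)$ with
$X\sd P_t$, $X\sd Q_t$, or $X\sd(P_t\cup Q_t)$, according as $r'$ is $11$,
$00$, or~$10$. If $r=10$, it agrees there with the complement of one of these
sets. In these two cases $Y[n_t']$ is determining by Lemma~\ref{block}(i).

We can therefore define a scheme by
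$g_t(\sigma,r,r')=\omega(Y_t(\sigma,r,r'))$. It is active by
Lemma~\ref{block}(ii), with $\sigma=X[h]$ and $r=01$. There are only finitely
many schemes of length~$h$. After passing to a subsequence of the pairs and
renumbering, we may assume that all the $g_t$ equal one scheme~$g$.

Each value $g(\sigma,r,r')$ is determined, in $\omega$, by a string
extending~$\sigma$. This proves~(ii).

To prove (i), take a quotient $f[g,u,w]$ of size $m$, where
$w=((a_0,b_0),\dots,(a_l,b_l))$. Define $c\colon N\to m$ by
\[
c(i)=\begin{cases}
u(i)&\text{if } i<h,\\
a_t&\text{if } i\in P_t,\ 1\le t\le l,\\
b_t&\text{if } i\in Q_t,\ 1\le t\le l,\\
a_0&\text{for all other } i<n_{l+1}\text{ with } i\notin X,\\
b_0&\text{for all other } i<n_{l+1}\text{ with } i\in X,\\
0&\text{if } i\ge n_{l+1}.
\end{cases}
\]
This map is eventually constant, hence recursive. Suppose $A\subseteq m$ stops
on $w$ at step $t$ with outcome $(r,r')$. Put $\sigma=A\circ u$ and
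$S=c^{-1}(A)$.

If $t=0$, then $S$ agrees with $Y_1(\sigma,r,r')$ below~$h^+$. Suppose
$t\geq1$. For $1\le s<t$, the set $A$ reads $r$ at step~$s$. So $S$ takes the
value $r(0)$ on $P_s\subseteq X^c$ and the value $r(1)$ on $Q_s\subseteq X$.
The pairs with $s>t$ do not meet $[0,n_t')$. It follows that $S$ agrees with
$Y_t(\sigma,r,r')$ below~$n_t'$.

In both cases the common initial segment is determining, so
$\omega(S)=g(\sigma,r,r')$. Thus $f[g,u,w]=\omega_c$, which is a quotient of
$\omega$ by Lemma~\ref{quot}(iii).
\end{proof}

\begin{lemma}\label{normal}
Let $K$ be as in Theorem~\ref{indep}. If $K$ contains an infinite continuous
game $\omega$, then there is an active scheme $g$ such that $\gamma[g,D]\in K$
for all~$D$.
\end{lemma}

\begin{proof}
Choose a finite subalgebra $\mathcal{B}$ of $\REC$ that contains, for each
universal axiom to be violated, coalitions at which $\omega$ violates it. If
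$\omega$ is nonweak, let $\mathcal{B}$ also contain winning coalitions with
empty intersection. Finitely many suffice: continuity gives a finite winning
coalition, and each of its members is omitted by some winning coalition.

Choose $h$ so that $S[h]$ is determining for all $S\in\mathcal{B}$. If $\omega$
is weak, let $h$ also exceed a veto player. Take $g$ from
Lemma~\ref{reduction}.

By part~(i) of that lemma, $\gamma[g,D]$ satisfies every universal axiom that
$\omega$ does. By part~(ii), it agrees with $\omega$ on~$\mathcal{B}$. So it
violates the required axioms, and it is nonweak if $\omega$ is. Part~(ii) also
shows that a veto player of $\omega$ below $h$ is a veto player
of~$\gamma[g,D]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{indep}]
Lemmas \ref{degree} and~\ref{normal} show that (i) implies~(iv). Clearly (iv)
implies (ii) and~(iii). Each of these implies~(i), because computable games are
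continuous and finite games are computable.
\end{proof}

\subsection{The fifty-six games}\label{fiftysix}

In this section all schemes have length~$0$, so we omit $\sigma$ and~$u$. A
scheme $g$ is specified by the two bits $g(00,00)$ and $g(11,11)$ and the three
two-bit strings
\[
\pi=g(01,11)\,g(10,00),\quad \kappa=g(01,00)\,g(10,11),\quad
\mu=g(01,10)\,g(10,01).
\]
Their meaning is as follows. For $f=f[g,w]$, let $V(A)$ be the string
$f(A)f(A^c)$. If the first reading of $A$ is $01$, then $V(A)$ is $\pi$,
$\kappa$, or $\mu$ according as its last reading is $11$, $00$, or~$10$.

The scheme is active exactly when $\pi,\kappa,\mu$ are not all equal. Call it
\textbf{basic} if $\{\pi,\kappa,\mu\}$ has exactly two members. Write
$\bar\pi$ for the reverse of~$\pi$. We consider two moves, both of which keep
$g(00,00)$ and $g(11,11)$:
\begin{enumerate}
\item[(M1)] if $\pi\ne\kappa$, replace $\mu$ by $\pi$ or by $\kappa$;
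\item[(M2)] replace $(\pi,\kappa,\mu)$ by $(\bar\kappa,\bar\pi,\bar\mu)$.
\end{enumerate}

\begin{lemma}\label{moves}
If a move turns $g$ into $g'$, then $\gamma[g']\preceq\gamma[g]$.
\end{lemma}

\begin{proof}
Given a complete word $w$, we find a complete word $\tilde w$ with
$f[g',w]=f[g,\tilde w]$. For (M2), reverse each entry of~$w$.

For (M1), replace each entry $(a_t,b_t)$ with $t\ge1$ by the two entries
$(a_t,b_0),(a_0,b_t)$. For a set with first reading $01$, the readings $01$,
$11$, $00$, $10$ at the old entry become, respectively,
\[ (01,01),\qquad(11,01),\qquad(01,00),\qquad(11,00). \]
So the only effect is to turn a last reading $10$ into~$11$. This replaces
$\mu$ by $\pi$, for these sets and their complements. The remaining sets stop
at step~$0$ and are unaffected. Inserting the two entries in the opposite order
replaces $\mu$ by~$\kappa$.
\end{proof}

On basic schemes the moves are reversible. Call two basic schemes
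\textbf{similar} if a sequence of moves leads from one to the other.

We count the similarity classes with given $g(00,00)$ and $g(11,11)$. Up
to~(M1), a basic scheme with $\pi\neq\kappa$ is one of twelve pairs
$(\pi,\kappa)$. The involution (M2) fixes two of them, namely $(01,10)$ and
$(10,01)$, so they form seven classes. A basic scheme with $\pi=\kappa$ is one
of twelve pairs $(\pi,\mu)$. Here (M2) fixes $(00,11)$ and $(11,00)$, so there
are seven more classes. In all there are $4\times14=56$ classes.
Table~\ref{list} gives a scheme $g$ from each. The corresponding games
$\gamma[g]$ are the games of Theorem~\ref{basis}.

\begin{table}[ht]
\caption{The Fifty-Six Schemes}\label{list}
\begin{center}\small
\begin{tabular}{c|ccccccc|ccccccc}\hline\hline
$\pi$   &10&10&11&01&01&11&11& 00&11&00&11&01&01&01\\
$\kappa$&01&00&01&10&00&10&00& 00&11&00&11&01&01&01\\
$\mu$   &10&10&11&01&01&11&11& 11&00&01&01&00&11&10\\ \hline
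\end{tabular}

\smallskip
{\footnotesize Each column is combined with the four choices of $g(00,00)$ and
$g(11,11)$.}
\end{center}
\end{table}

The next two lemmas show that none of these games is redundant.

\begin{lemma}\label{order}
Let $g$ be basic and $w$ complete. Let $A$, $B$, $C$ have first reading~$01$.
\begin{enumerate}
\item[\textup{(i)}] Suppose $\pi\neq\kappa$. If $A\subseteq B$ and $V(A)=\pi$,
then $V(B)=\pi$.
\item[\textup{(ii)}] Suppose $\pi=\kappa$. If $A$ and $B$ are each comparable
with $C$ under inclusion and $V(A)=V(B)=V(C)=\mu$, then $V$ equals $\mu$ on
every set between $A\cap B$ and $A\cup B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)~Consider the first step at which $A$ or $B$ stops. Since $V(A)=\pi$, the
set $A$ does not read $00$ there. So either $B$ reads $11$, or $B$ has the same
reading as $A$ and both stop. In each case $V(B)=\pi$.

(ii)~A set with value $\mu$ has readings $01,\dots,01,10$. Since $01$ and $10$
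are coordinatewise incomparable, two comparable such sets stop at the same
step. So $A$ and $B$ have the same readings until they stop. Every set between
$A\cap B$ and $A\cup B$ shares these readings.
\end{proof}

\begin{lemma}\label{incomparable}
If $g$ and $g'$ are basic and $\gamma[g']\preceq\gamma[g]$, then $g$ and $g'$
are similar.
\end{lemma}

\begin{proof}
The quotient of size $1$ shows that $g$ and $g'$ agree at $(00,00)$ and
$(11,11)$. Let $\pi',\kappa',\mu'$ be the strings of~$g'$. The word
\[ w'=((0,1),(2,3),(4,5),(6,7),(8,9),(0,0)) \]
over $\{0,\dots,9\}$ is complete. So $f[g',w']=f[g,w]$ for some complete
word~$w$. Let $V$ be defined from this common quotient.

Among the four middle entries of $w'$, choose two that have no member in common
with the first entry of~$w$. Consider the sixteen sets that read $01$ at
$(0,1)$ and at the other two middle entries. Denote such a set by
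$\langle r,r'\rangle$, where $r$ and $r'$ are its readings at the two chosen
entries, in order.

Using $g'$ and $w'$, we see that $V\langle r,r'\rangle$ is $\pi'$, $\kappa'$,
or $\mu'$ according as the first of $r,r',00$ different from $01$ is $11$,
$00$, or~$10$. So $V$ takes exactly two values on the sixteen sets.

On $w$, the sixteen sets have the same first reading. It is not $00$ or $11$,
since $V$ is not constant on them. Applying (M2) to $g$ and reversing the
entries of $w$ if necessary, we may assume that it is~$01$. Then
$\{\pi,\kappa,\mu\}=\{\pi',\kappa',\mu'\}$, and Lemma~\ref{order} applies to
these sets for $g$ and~$w$.

\emph{Case}~1: $\pi'=\kappa'$. The chain
$\langle00,01\rangle\subset\langle10,01\rangle\subset\langle11,01\rangle$ has
values $\pi',\mu',\pi'$. Neither value is preserved upward, so
Lemma~\ref{order}(i) forces $\pi=\kappa$. Lemma~\ref{order}(ii), applied to the
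ends of the chain, rules out $\mu=\pi'$. Hence $g=g'$.

\emph{Case}~2: $\pi'\neq\kappa'$. Suppose that $\pi=\kappa$. If $\mu=\pi'$,
then Lemma~\ref{order}(ii) fails for $A=\langle11,00\rangle$,
$B=\langle01,11\rangle$, and $C=\langle11,11\rangle$, since
$V(A\cap B)=\kappa'$. If $\mu=\kappa'$, it fails for $A=\langle00,11\rangle$,
$B=\langle01,00\rangle$, and $C=\langle00,00\rangle$, since $V(A\cup B)=\pi'$.
Therefore $\pi\ne\kappa$. By Lemma~\ref{order}(i), the largest set
$\langle11,11\rangle$ has value~$\pi$. So $\pi=\pi'$ and $\kappa=\kappa'$, and
$g$ and $g'$ differ at most by~(M1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{basis}]
Let $\mathcal{G}$ be the set of the fifty-six games. They are infinite and
computable by Lemma~\ref{degree}. Let $\omega$ be any infinite computable game.
Lemma~\ref{reduction}, with $h=0$, gives an active $g$ with
$\gamma[g]\preceq\omega$. If $g$ is not basic, then (M1) makes it basic. By
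Lemma~\ref{moves}, $\beta\preceq\omega$ for some $\beta\in\mathcal{G}$. The
first assertion now follows from Lemma~\ref{quot}(ii).

Let $\mathcal{H}$ be another family with the stated property, and let
$\beta\in\mathcal{G}$. Apply the property to the set of all universal axioms
that $\beta$ satisfies. This gives $\eta_\beta\in\mathcal{H}$ with
$\eta_\beta\preceq\beta$. Suppose $\eta_\beta=\eta_{\beta'}$, and take
$\beta''\in\mathcal{G}$ with $\beta''\preceq\eta_\beta$. Then
$\beta=\beta''=\beta'$ by Lemma~\ref{incomparable}. That lemma also shows that
the fifty-six games are distinct. So $\mathcal{H}$ has at least fifty-six
members.
\end{proof}

\section{Arbitrary Games}

\subsection{An algorithm for complete investigations}

We say that a game $\eta$ is \textbf{flat} of size $m$ if there are games $f$
and $f'$ on $m$ such that
\[
\eta(S)=\begin{cases}
f(S\cap m)&\text{if $S$ is constant on }[m-1,\infty),\\
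f'(S\cap m)&\text{otherwise.}
\end{cases}
\]
Games with carrier $m$ are the case $f=f'$. A quotient $\eta_d$ depends only on
the restriction of $d$ to $m$ and on the set $d([m-1,\infty))$. So the
quotients of a given size can be computed from $f$ and~$f'$.

\begin{proof}[Proof of Theorem~\ref{algo}]
Let $K$ be the type, let $k$ be the total number of variables in the axioms,
and put $M=2^{k+1}$. We prove the following.
\begin{enumerate}
\item[(a)] $K$ contains a finite game if and only if it contains a game with
carrier~$M$.
\item[(b)] $K$ contains an infinite computable game if and only if it contains
$\gamma[g]$ for an active scheme $g$ of length at most~$2M$.
\item[(c)] $K$ contains a noncomputable game if and only if it contains a
nonconstant flat game of size at most~$M$.
\end{enumerate}
Each right-hand side concerns finitely many games whose quotients we can
compute. By Lemma~\ref{quot}(i), we can decide which of them belong to~$K$. So
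these statements prove the theorem.

Every $\omega\in K$ has a quotient $f=\omega_c$ of size $m\le M$ that violates
all the listed axioms that $\omega$ violates, and that is nonconstant if
$\omega$ is. Indeed, at most $k$ coalitions exhibit the violations, and one
more, compared with $\emptyset$, exhibits nonconstancy. Call such an $f$
\emph{representative}. By Lemma~\ref{quot},
\begin{equation}\label{sandwich}
\text{if $\omega'\preceq\omega$ and $f$ is a quotient of $\omega'$, then }
\omega'\in K.
\end{equation}

(a)~Let $\omega\in K$ be continuous, with representative quotient
$f=\omega_c$ of size~$m$. For $j<m$, let $\mathcal{U}_j$ be an ultrafilter on
$N$ containing the residue class of $j$ modulo~$m$. Put
\begin{equation}\label{ultra}
\omega'(S)=f(\{j<m:S\in\mathcal{U}_j\}).
\end{equation}
The quotient of $\omega'$ by the residue classes is~$f$. For a recursive map
$d\colon N\to n$, let $\hat d(j)$ be the unique $z$ with
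$d^{-1}(z)\in\mathcal{U}_j$. Then $\omega'_d=\omega_{\hat d\circ c}$. So
$\omega'\preceq\omega$ by Lemma~\ref{quot}(iii), and $\omega'\in K$
by~\eqref{sandwich}. If each $\mathcal{U}_j$ is the principal ultrafilter
at~$j$, then $M$ is a carrier of~$\omega'$. This proves~(a).

(b)~``If'' follows from Lemma~\ref{degree}. For the converse,
Lemma~\ref{normal} gives $\gamma[g]\in K$ with $g$ active, of some length~$h$.
Let $\sigma$ be as in the definition of an active scheme, and let $f[g,u,w]$ be
a representative quotient. Choose a map $\rho\colon h\to h'$ with $h'\le2M$
such that $\rho(i)=\rho(i')$ exactly when $u(i)=u(i')$ and
$\sigma(i)=\sigma(i')$. Define a scheme of length $h'$ by
$g'(\tau,r,r')=g(\tau\circ\rho,r,r')$. It is active because $\sigma$ factors
through~$\rho$. The identity
\[ f[g',u',w']=f[g,u'\circ\rho,w'] \]
shows that $\gamma[g']\preceq\gamma[g]$. Since $u$ factors through $\rho$, it
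also shows that $f[g,u,w]$ is a quotient of~$\gamma[g']$. So $\gamma[g']\in K$
by~\eqref{sandwich}.

(c)~Suppose that $K$ contains a nonconstant game~$\omega$. If $\omega$ is
computable, use \eqref{ultra} with free ultrafilters. The resulting game
$\omega'\in K$ is nonconstant, and finite changes of a coalition do not affect
its value. So it has no determining string and is noncomputable. In either case
$K$ contains a noncomputable game.

Conversely, let $\omega\in K$ be noncomputable, hence nonconstant. Let
$f=\omega_c$ be a representative quotient of size~$m$. We may assume that the
cell $C=c^{-1}(m-1)$ is infinite. Color each nonempty finite $B\subseteq C$ by
the function $A\mapsto\omega(c^{-1}(A)\sd B)$ on the subsets of~$m$. Take
$B_0,B_1,\dots$ from Proposition~\ref{hindman}, and let $f'$ be the common
color. Let $\eta$ be the flat game given by $f$ and~$f'$. Its quotient with
cells $\{0\},\dots,\{m-2\},[m-1,\infty)$ is~$f$, so $\eta$ is nonconstant.
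By~\eqref{sandwich}, it remains to show that $\eta\preceq\omega$.

Let $d\colon N\to n$ be recursive and onto. Put
$Z=d([m-1,\infty))\setminus\{d(m-1)\}$. Define $d'(i)=z$ if $i\in B_z$ with
$z\in Z$, and $d'(i)=d(c(i))$ otherwise. The map $d'$ is recursive. Since $C$
is infinite, it has the same range as~$d$. For $E\subseteq n$ we have
\[
d'^{-1}(E)=c^{-1}(d^{-1}(E)\cap m)\sd B,
\]
where $B$ is the union of the $B_z$ with $z\in Z$ and $E(z)\neq E(d(m-1))$. The
set $B$ is empty exactly when $d^{-1}(E)$ is constant on $[m-1,\infty)$. Hence
$\eta_d=\omega_{d'}$.
\end{proof}

\subsection{Pairwise axioms}

Let $\lambda=\gamma[g]$, where $g$ is the scheme of length $0$ with
$g(00,00)=0$, $g(11,11)=1$, $\pi=\mu=10$, and $\kappa=01$. \citet{km11} already
constructed games with the properties in the next lemma. We check them for
$\lambda$ so as not to depend on that construction.

\begin{lemma}\label{lambda}
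The game $\lambda$ is infinite, computable, monotonic, proper, strong, and
nonweak.
\end{lemma}

\begin{proof}
Lemma~\ref{degree} gives the first two properties. The next three can be
checked on each quotient $f[g,w]$. There $V(A)\in\{01,10\}$ for all~$A$, so the
quotient is proper and strong.

Suppose that $A\subseteq B$, with $A$ winning and $B$ losing. The first reading
of $A$ is not $00$, and that of $B$ is not~$11$. So both are $01$ or both
are~$10$. Replacing $(A,B)$ by $(B^c,A^c)$ if necessary, we may assume that
both are~$01$. This contradicts Lemma~\ref{order}(i).

Finally, suppose that $i$ is a veto player. Coalitions omitting $i$ lose, so by
strongness those containing $i$ win. Then $\{i\}$ is a carrier, which is
impossible.
\end{proof}

The following proof uses compound games \citep{shapley62}, together with the
classical fact that monotone self-dual Boolean functions preserve all binary
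relations.

\begin{proof}[Proof of Theorem~\ref{pairwise}]
If a type contains an infinite computable game, it contains a noncomputable one
by Theorem~\ref{indep}. For the converse, let $\omega$ be any infinite game. We
construct an infinite computable game of the same type.

Choose a nonconstant quotient $f=\omega_c$, of size $m$, that violates all the
listed pairwise axioms that $\omega$ violates. If $\omega$ has a veto
player~$i_0$, there is a coalition $T$ with
$\omega(T)\neq\omega(T\cap\{i_0\})$. In that case, refine the cells so that
$c^{-1}(0)=\{i_0\}$ and $T$ is a union of cells. In all cases $f$ has a player
$j_0$ who is not a dummy, and we can take $j_0\ne0$ if $\omega$ is weak.

For $j<m$, put $\lambda_j=\lambda$, with one exception: if $\omega$ is weak,
put $\lambda_0(S)=S(0)$. For a coalition $S$, define
\[
S^j=\{i:mi+j\in S\},\qquad S^*=\{j<m:\lambda_j(S^j)=1\},\qquad
\omega'(S)=f(S^*).
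\]
The game $\omega'$ is computable. For a suitable choice of
$S^j\in\{\emptyset,N\}$ for each $j\ne j_0$, it equals $\lambda$ or $1-\lambda$
as a function of~$S^{j_0}$. So it is infinite.

Each $\lambda_j$ is monotonic, proper, and strong. Hence $(S^c)^*=(S^*)^c$, and
$A\cap B=\emptyset$ implies $A^*\cap B^*=\emptyset$. So if $S_1,\dots,S_k$
satisfy the premise of a pairwise axiom, then $S_1^*,\dots,S_k^*$ do too. It
follows that $\omega'$ satisfies every pairwise axiom that $f$ satisfies. On
the other hand, $f$ is the quotient of $\omega'$ by the residue classes
modulo~$m$. Thus $\omega'$, $f$, and $\omega$ satisfy the same listed pairwise
axioms.

If $\omega$ is weak, then $0$ is a veto player of $f$ and hence of~$\omega'$.
Suppose that $\omega$ is nonweak, and take $A$ with $f(A)=1$. Given a player
$mi+j$, choose a winning coalition $W$ of $\lambda$ that omits~$i$. Let
$S^{j'}=W$ for $j'\in A$, and $S^{j'}=\emptyset$ otherwise. Then $S$ is winning
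in $\omega'$ and omits $mi+j$. So $\omega'$ is nonweak.
\end{proof}

\subsection{Failures of independence}\label{limits}

\begin{prop}
\textup{(i)}~Within the class of infinite games, computability is not
independent of the list consisting of monotonicity and closure of the winning
coalitions under intersection.
\textup{(ii)}~There is a universal axiom \textup{(L)} such that some infinite
continuous game satisfies \textup{(L)} and has no dummies, while no computable
game does so.
\end{prop}

\begin{proof}
(i)~This is the familiar example of a free ultrafilter \citep[see][]{km08a}.
Such a game is infinite and satisfies both axioms. A continuous game satisfying
both either has no winning coalition or has a finite winning coalition, which
is then a carrier. So no infinite computable game satisfies both.

(ii)~Let $I$ and $J$ be disjoint coalitions. Say that $J$ \emph{matters
regardless of} $I$ if two coalitions that agree outside $J$ and have different
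values can be found both among the supersets of $I$ and among the coalitions
disjoint from~$I$. Axiom (L) says that there are no disjoint $I$ and $J$ each
of which matters regardless of the other. It is a universal axiom with ten
variables.

Fix a nonrecursive set $X$. Let a coalition $S$ be winning if the least member
of $S\sd X$ belongs to~$S$. This game is continuous. If $i\notin X$, adding $i$
turns $X\cap[0,i)$ from losing to winning. If $i\in X$, adding $i$ does the
same to $(X\cap[0,i))\cup[i+1,\infty)$. So the game has no dummies and is
infinite.

To verify (L), we may assume that $I$ and $J$ are nonempty and that
$\min I<\min J$. Two coalitions that agree outside $J$ and have different
values must agree with $X$ below $\min J$, and in particular at $\min I$. So
$J$ does not matter regardless of~$I$.

Now suppose that a computable game satisfies (L) and has no dummies. It is
infinite, so some set $Y$ has no determining initial segment. We show how to
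compute $Y(i)$. Take $T_0$ and $T_1$ from Proposition~\ref{char}. Search for
$n>i$ and two strings of length $n$ that differ only at~$i$, one extending a
member of $T_0$ and the other a member of~$T_1$. The search succeeds because
$i$ is not a dummy. Then $\{i\}$ matters regardless of $[n,\infty)$.

Next, search for finite coalitions $S$ and $T$ that have different values and
satisfy $S[n]=T[n]$. They exist because $Y[n]$ is not determining and the game
is continuous. If $S(i)\ne Y(i)$, then the nondetermining strings $S[n]$ and
$Y[n]$ show that $[n,\infty)$ matters regardless of~$\{i\}$, contrary to~(L).
So $Y(i)=S(i)$. Thus $Y$ is recursive, which contradicts continuity.
\end{proof}

\end{document}
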